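# A Direct Proof of the Global Convergence of a Mixed Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Cao showed that their mixed conjugate gradient method with the Wolfe line search satisfies $\liminf\|g_k\|=0$, unless it stops at a stationary point, when the objective is bounded below and its gradient is Lipschitz continuous near the initial level set. We prove this theorem and its scaled version together, by one orthogonal decomposition and one telescoping sum. Neither Zoutendijk's lemma nor a divergent series is needed, and the proof gives an explicit bound on the gradients. A separate argument from the same decomposition shows that uniform continuity of the gradient on the level set suffices for convergence.

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. We write $g_k=g(x_k)$ and use the Euclidean norm. A conjugate gradient method has the form

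$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.3}$$

The step $\alpha_k>0$ is required to satisfy the Wolfe conditions [1]

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

with $0<\delta<\sigma<1$.

Dai and Yuan [2] proved global convergence under these conditions for

$$\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.\tag{1.6}$$

In [3] they extended the result to a range of parameters that includes $0\le\beta_k\le\beta_k^{\rm DY}$.

Yang and Cao [4] introduced the mixed parameter

$$\beta_k=\begin{cases}\dfrac{\lambda\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^T(g_k-g_{k-1})},&\text{if }\|g_k\|^2\ge|g_k^Tg_{k-1}|,\\[2mm]0,&\text{otherwise},\end{cases}\tag{1.7}$$

which lies in that range. Their main theorem [4, Theorem 2.4] gives global convergence for $\lambda=1$, $\mu\ge1$. Its scaled version [4, Theorem 3.3] treats $\mu>1>\lambda>0$.

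The simplest earlier proof that we know is that of Dai and Yuan, which [4] follows. It first establishes descent and compares $\beta_k$ with $g_k^Td_k/g_{k-1}^Td_{k-1}$. It then squares (1.3) and completes a square to obtain a recurrence. Finally it assumes that the gradients stay away from zero, solves the recurrence, and uses the harmonic series to contradict Zoutendijk's lemma [5]. Sato [6] follows the same plan on manifolds. Lucambio Pérez and Prudente [7], in vector optimization, use the decrease of the objective to control the directions, and also conclude with Zoutendijk's lemma and the harmonic series.

We shorten this argument in two places.

First, we split $d_k$ into its components parallel and orthogonal to $g_k$. Both descent and the Dai–Yuan recurrence can be read from the resulting identity, so no expansion or completion of squares is needed. Directions of this projected form were used by Zhang, Zhou and Li [8] and by Cheng [9] to construct descent methods. Here the form describes the unmodified iteration (1.3).

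Second, we multiply the recurrence by the decrease of $f$ that is still to come, instead of solving it. The result telescopes, as in summation by parts, and bounds the gradients directly. This one step replaces Zoutendijk's series, the growth bound for the directions, the harmonic series and the argument by contradiction. The recurrence itself and the estimate for a single Wolfe step [1, 5] are classical, and both are proved below.

Section 2 contains the complete proof of both theorems of [4]. Section 3, which is not needed for that purpose, weakens the smoothness assumption.

## 2. The Algorithm and Convergence Analysis

Fix $0<\lambda\le1$ and $\mu\ge0$. This covers both methods of [4].

**Algorithm 2.1** (Yang and Cao [4]).

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Take any $\alpha_k>0$ satisfying (1.4) and (1.5), and define $x_{k+1}$ by (1.2).

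*Step 4.* Increase $k$ by one, form $d_k$ from (1.3) and (1.7), and return to Step 2.

We make the following assumptions.

**H 2.1.** The function $f$ is bounded below on $L_1=\{x: f(x)\le f(x_1)\}$.

**H 2.2.** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in L_1$.

Under H 2.1, Step 3 is possible whenever $g_k^Td_k<0$: the function $f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ attains its minimum over $\alpha\ge0$ at a positive point, and that point is a Wolfe step.

Let $P_k$ be the orthogonal projection onto $g_k^\perp$. We normalize the directions so that $g_k^Tu_k=-1$, by setting

$$u_0=0,\qquad u_k=\frac{d_k}{-g_k^Td_k}\quad(k\ge1).$$

**Theorem 2.2.** *As long as Algorithm 2.1 has not stopped, $\beta_k$ is well defined, $g_k^Td_k<0$, and*

$$u_k=-\frac{g_k}{\|g_k\|^2}+\theta_kP_ku_{k-1}\quad\text{for some }\theta_k\in[0,1].\tag{2.1}$$

*Proof.* If $k=1$ or the second case of (1.7) applies, then $d_k=-g_k$ and we take $\theta_k=0$.

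Otherwise $s=-g_{k-1}^Td_{k-1}>0$ by induction. The denominator $g_k^Td_{k-1}+s$ of (1.6) is positive by (1.5), so $0<\beta_k\le\beta_k^{\rm DY}$. Splitting $d_{k-1}$ in (1.3) along $g_k$ and $g_k^\perp$ gives

$$\frac{d_k}{\beta_k}=-r\,\frac{g_k}{\|g_k\|^2}+P_kd_{k-1},\qquad\text{where } r=\frac{\|g_k\|^2}{\beta_k}-g_k^Td_{k-1}\ge s.$$

Thus $-g_k^Td_k=\beta_kr>0$, and division by $r$ gives (2.1) with $\theta_k=s/r$. □

**Theorem 2.3.** *Assume H 2.1 and H 2.2, and let Algorithm 2.1 generate $g_k\neq0$ for all $k$. Put $e_k=f(x_k)-\lim_jf(x_j)$ and $c=\delta(1-\sigma)/L$. Then*

$$\frac1m\sum_{k=1}^m\frac{e_k}{\|g_k\|^2}\ge c\quad\text{for every }m\ge1,\tag{2.2}$$

*and consequently $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By descent, (1.4) and H 2.1, the iterates lie in $L_1$ and $e_k$ decreases to $0$. Write $x_{k+1}-x_k=t_ku_k$, where $t_k=-\alpha_kg_k^Td_k>0$. The Wolfe conditions become

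$$e_k-e_{k+1}\ge\delta t_k,\qquad (g_{k+1}-g_k)^Tu_k\ge1-\sigma.\tag{2.3}$$

By H 2.2, the second gives $Lt_k\|u_k\|^2\ge1-\sigma$, and then the first gives $(e_k-e_{k+1})\|u_k\|^2\ge c$. Since the two terms in (2.1) are orthogonal, we obtain

$$c+e_{k+1}\|u_k\|^2\ \le\ e_k\|u_k\|^2\ \le\ \frac{e_k}{\|g_k\|^2}+e_k\|u_{k-1}\|^2.\tag{2.4}$$

Sum over $k=1,\dots,m$. The terms $e_k\|u_{k-1}\|^2$ telescope, and since $u_0=0$ and $e_{m+1}\ge0$, we get (2.2). Hence $\|g_k\|^2\le2e_k/c$ for infinitely many $k$, while $e_k\to0$. □

This proves Theorems 2.4 and 3.3 of [4].

**Remark 2.4.** The proof in [4, (2.13)–(2.14)] uses the equality $\beta_k^{\rm DY}=g_k^Td_k/g_{k-1}^Td_{k-1}$. It is derived there for $\beta_k=\beta_k^{\rm DY}$ and does not hold in general for the directions generated by (1.7). The inequality needed there is nevertheless true, because for $\beta_k>0$ the ratio equals $\beta_kr/s\ge\beta_k$.

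## 3. Generalization and Convergence

Section 2 used (1.7) only through the bounds

$$0\le\beta_k\le\beta_k^{\rm DY}.\tag{3.1}$$

Theorems 2.2 and 2.3 therefore hold for every parameter satisfying (3.1), with any restart rule.

Identity (2.1) also allows us to drop the Lipschitz condition. Li, Ni and Zhang [10] obtained convergence without that condition for a different, modified method. Our argument uses the familiar fact that projection onto a half-space does not increase the distance to any of its points, as in the relaxation method of Motzkin and Schoenberg [11].

**Theorem 3.1.** *Assume H 2.1, and let $g$ be uniformly continuous on $L_1$. If the iteration (1.2)–(1.5) satisfies (3.1) and $g_k\ne0$ for all $k$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Relations (2.1) and (2.3) did not require H 2.2, so they remain valid. In particular, $\sum t_k<\infty$. We rewrite (2.1) as

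$$\theta_ku_{k-1}=u_k+\nu_kg_k,\qquad \nu_k=\frac{1+\theta_kg_k^Tu_{k-1}}{\|g_k\|^2},$$

where $\nu_k>0$ because $g_k^Tu_{k-1}\ge-\sigma$. If $g_k^Tz\le-1$, then $g_k^T(u_k-z)\ge0$, and so

$$\|u_k-z\|\le\|\theta_ku_{k-1}-z\|\le\max\{\|u_{k-1}-z\|,\|z\|\}.\tag{3.2}$$

Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Choose $\rho>0$ so that $\|g(x)-g(y)\|\le\varepsilon/2$ whenever $x,y\in L_1$ and $\|x-y\|\le\rho$. Divide the indices into consecutive blocks as follows. The first block starts at $1$. If a block starts at $m$, the next starts at the first $k>m$ with $\|x_k-x_m\|>\rho$, if there is one.

Throughout a block starting at $m$, we have $g_k^Tg_m\ge\|g_m\|^2/2$. Thus (3.2) applies throughout the block with the fixed vector $z=-2g_m/\|g_m\|^2$, and gives

$$\|u_k\|\le\|u_{m-1}\|+2\|z\|\le\|u_{m-1}\|+\frac4\varepsilon.$$

By induction, $\|u_k\|\le4j/\varepsilon$ on the $j$th block $B_j$. If $B_j$ is finite, then

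$$\rho<\sum_{k\in B_j}t_k\|u_k\|\le\frac{4j}{\varepsilon}\sum_{k\in B_j}t_k.$$

Since $\sum t_k<\infty$ and $\sum1/j=\infty$, there are only finitely many blocks. Hence $\{u_k\}$ is bounded and $x_{k+1}-x_k=t_ku_k\to0$. Uniform continuity now gives $(g_{k+1}-g_k)^Tu_k\to0$, contrary to (2.3). □

Both assumptions on $f$ in Theorem 3.1 hold for every continuously differentiable function whose level set $L_1$ is bounded.
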